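# Projection Pursuit Learning: The Cost of Fitting Residuals in Random Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

An average of bounded ridge functions on $R^d$ can be approximated to mean squared error $\varepsilon$ by sampling $O(1/\varepsilon)$ of them. Zhao and Atkeson used this to argue that projection pursuit learning escapes the curse of dimensionality. We determine what becomes of the bound when the directions are still sampled independently, but each node function is learned by regressing the current residual on its direction. Inputs are Gaussian, the regressions are exact, and earlier units are never changed.

For uniform directions, the worst case over all dimensions requires order $\varepsilon^{-2}$ hidden units. Over all direction distributions, the worst case requires
$$d^{\,\Theta(\log^2(1/\varepsilon))}$$
units, for small $\varepsilon$ and $d\ge\log^3(1/\varepsilon)$. Thus no polynomial in $d$ and $1/\varepsilon$ suffices, although the growth in $d$ is polynomial at each fixed accuracy. The lower bound holds for a single cosine node function and a direction density that minimizes the Monte Carlo variance. The upper bound rests on a blowing-up lemma for symmetric tensors that is uniform in their order.

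## 1 Introduction

Projection pursuit regression builds a function of many variables out of functions of one variable (Friedman and Stuetzle, 1981). The result is a network with one hidden layer,
$$\hat f(\mathbf x)=\sum_{t=1}^N g_t(\mathbf x^T\eta_t),\tag{1}$$
with unit directions $\eta_t$ and arbitrary node functions $g_t$. Throughout, $d\ge2$, $\Omega_d$ is the unit sphere in $R^d$, and errors are measured in $L^2(\phi_d)$, where $\phi_d$ is the standard Gaussian measure.

Extending the planar analysis of Donoho and Johnstone (1989), Zhao and Atkeson studied targets of the form
$$f(\mathbf x)=\int_{\Omega_d}g(\mathbf x^T\eta,\eta)\,dp(\eta),\tag{2}$$
where $p$ is a probability distribution. Draw the $\eta_t$ independently from $p$, write $\mathbb E$ for the average over them, and take $g_t=g(\cdot,\eta_t)/N$. Then
$$\mathbb E\|f-\hat f\|^2=\frac{\sigma^2}{N},\qquad \sigma^2=\int\|g(\cdot,\eta)\|^2dp(\eta)-\|f\|^2.\tag{3}$$
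As in Barron (1993), the rate does not involve $d$. Zhao and Atkeson treat uniform $p$ and suggest other choices of $p$ for reducing $\sigma^2$.

The scheme (3) needs to know $g$. They point out that practical algorithms smooth the residuals instead. With unlimited data, the best fit in a given direction is a conditional expectation (Huber, 1985), so this step becomes
$$r_0=f,\qquad g_t(\mathbf x^T\eta_t)=E(r_{t-1}\mid \mathbf x^T\eta_t),\qquad r_t=r_{t-1}-g_t(\mathbf x^T\eta_t).\tag{4}$$
We call (4), with independent directions drawn from $p$, *residual fitting*. Our question is how far (3) extends to it. For $\int\|g\|^2dp\le1$ and small $\varepsilon$, the worst case number of units needed for mean squared error $\varepsilon$ is as follows.

| Directions | Monte Carlo scheme | Residual fitting |
|---|---|---|
| uniform, worst $d$ | at most $\lceil1/\varepsilon\rceil$ | $\Theta(\varepsilon^{-2})$ |
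| worst $p$, with $d\ge\log^3(1/\varepsilon)$ | at most $\lceil1/\varepsilon\rceil$ | $d^{\Theta(\log^2(1/\varepsilon))}$ |

Jones (1987) proved convergence of (4) with greedily chosen directions. Rates for the greedy rule were studied by DeVore and Temlyakov (1996) and Klusowski and Siegel (2023). The rate $1/N$ is known to hold if the existing network is shrunk before each new fit. This is due to Jones (1992) for greedy choices and to Griebel and Oswald (2018) for random ones.

Without shrinkage, residual fitting is a randomized Kaczmarz iteration. The rate of Strohmer and Vershynin (2009) requires a spectral gap, which is absent on $L^2(\phi_d)$. Berthier, Bach and Gaillard (2020) found that rates in Hilbert space are limited by the regularity of the sampled vectors as well as that of the target; see also Guo, Lin and Zhou (2022). This is the qualitative reason to expect a loss. Bounds free of spectral assumptions, such as that of Attia et al. (2025), control the size of the next step rather than $\|r_N\|$. We know of no earlier bound on $\|r_N\|$ that is uniform over $p$ and the targets (2).

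Two difficulties arise:

- Each step creates new error, which later steps can pass to modes that decay still more slowly.
- Bounded node functions can have arbitrarily high polynomial degree, so all estimates must be uniform in the degree.

Section 2 shows the first effect for quadratic targets. Section 3 reduces the problem to operator inequalities. Section 4 treats uniform directions, and Section 5 gives the lower bound for general directions. Section 6 states the blowing-up lemma, which yields the matching upper bound in Section 7. Proofs are in the appendix.

## 2 Examples of Residual Fitting

Let $p$ be uniform, and let $f(\mathbf x)=\mathbf x^TX\mathbf x-\operatorname{tr}X$ with $X$ symmetric. One step of (4) replaces $X$ by $X-(\eta^TX\eta)\eta\eta^T$. Put $\mu=2/(d(d+2))$, and call $\mathbb E\|r_N\|^2/\|f\|^2$ the average relative error (ARE).

**Example 1: a harmonic function.** If $\operatorname{tr}X=0$, the Monte Carlo scheme of Zhao and Atkeson has relative error $(\mu^{-1}-1)/N$. Residual fitting has $ARE\le(1-\mu)^N$, by the bound of Strohmer and Vershynin. Both reach any fixed accuracy with $O(d^2)$ units.

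**Example 2: a radial function.** If $X=I$, the Monte Carlo relative error is only $(d-1)/N$. The first step of (4) leaves $I-\eta\eta^T$. This takes about $2/d$ of the energy out of the radial part, but puts about $1/d$ into a harmonic part. Section 4 shows that
$$ARE\ge\tfrac12\left(1-\tfrac1d\right)(1-\mu)^{2N}.\tag{5}$$
For large $d$, reaching relative error $1/4$ therefore takes order $d^2$ units instead of order $d$.

## 3 A Decomposition of $L^2(\phi_d)$ and the Target Class

**Definition 1** *$\mathcal F(p)$ is the class of functions (2) with $\int\|g(\cdot,\eta)\|^2dp\le1$. The number $N(d,\varepsilon)$ is the least $N$ such that $\mathbb E\|r_N\|^2\le\varepsilon$ for every distribution $p$ on $\Omega_d$ and every $f\in\mathcal F(p)$.*

Let $h_k$ be the Hermite polynomial of degree $k$, normalized in $L^2(\phi_1)$. The functions $h_k(\mathbf x^T\eta)$ span a space $\mathcal H_k$ of dimension $D_k=\binom{k+d-1}{k}$, and $L^2(\phi_d)$ is the orthogonal sum of these spaces. Since
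$$\langle h_k(\mathbf x^T\eta),h_k(\mathbf x^T\eta')\rangle=(\eta^T\eta')^k,$$
we identify $\mathcal H_k$ with the real symmetric tensors of order $k$, and $h_k(\mathbf x^T\eta)$ with $v=\eta^{\otimes k}$. Conditional expectation given $\mathbf x^T\eta$ acts on $\mathcal H_k$ as $vv^T$. Hence (4) acts on each degree separately.

Write $g(\cdot,\eta)=\sum_kc_k(\eta)h_k$ and $T=\mathbb E\,vv^T$, so that $\operatorname{tr}T=1$. The component of $f\in\mathcal F(p)$ in $\mathcal H_k$ is $f_k=\mathbb E\,c_k(\eta)v$. The Cauchy–Schwarz inequality gives
$$f_kf_k^T\le\gamma_kT,\qquad \gamma_k=\mathbb E\,c_k(\eta)^2,\qquad\sum_k\gamma_k\le1.\tag{6}$$
Inequalities between operators refer to the positive semidefinite order.

More generally, let $v$ be any random unit vector in a Euclidean space, with independent copies $v_t$ and $T=\mathbb E\,vv^T$. Define symmetric operators by
$$\langle u,A_Nu\rangle=\mathbb E\|(I-v_Nv_N^T)\cdots(I-v_1v_1^T)u\|^2,$$
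$$\bar A_N=\frac1N\sum_{t=0}^{N-1}A_t,\qquad\Phi(A)=\mathbb E\big[\langle v,Av\rangle vv^T\big].$$
The standard second moment recursion (see Agaskar, Wang and Lu, 2014) has the following consequences.

**Lemma 1** *For $N\ge1$,*
$$(I-T)^{2N}\le A_N\le\bar A_N\le I,\tag{7}$$
$$TA_N+A_NT\ge\Phi(A_N),\qquad T\bar A_N+\bar A_NT\le\Phi(\bar A_N)+I/N.\tag{8}$$
*For every vector $u$,*
$$\langle u,A_Nu\rangle\ge\int_0^\infty\mathbb E\big[\langle e^{-sT}u,v\rangle^2\langle v,A_Nv\rangle\big]\,ds.\tag{9}$$

## 4 Using Uniformly Distributed Directions

The space $\mathcal H_k$ is spanned by the basis elements $J_{njm}$ of Zhao and Atkeson with $n+2m=k$. Each is a homogeneous harmonic polynomial of degree $n$ times a radial Laguerre polynomial of degree $2m$. For uniform $p$, their Lemmas 2 and 3 say that
$$TJ_{njm}=\frac{J_{njm}}{\Lambda_{n,m}},\qquad\Lambda_{n,m}=\frac{2^{n+2m}\,\Gamma(n+m+d/2)\,m!}{\Gamma(d/2)\,(n+2m)!}.\tag{10}$$

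Different values of $n$ give inequivalent irreducible representations of the orthogonal group. Hence $A_N$ and $\bar A_N$ are scalar on each of them and commute with $T$. Moreover $b=\langle v,A_Nv\rangle$ does not depend on $\eta$. By (7) and (8),
$$A_N\ge\tfrac b2I,\qquad b\ge\|(I-T)^Nv\|^2.$$
For $k=2$, the harmonic part of $v$ has squared norm $1-1/d$ and eigenvalue $\mu$. This proves (5).

Up to a constant, Example 2 is the worst case.

**Theorem 1** *Let $p$ be uniform and $N\ge1$. In every dimension, every $f\in\mathcal F(p)$ satisfies*
$$\mathbb E\|r_N\|^2\le\frac1{\sqrt N}.$$
*In dimension $d=\lceil3\sqrt N\rceil$, the target $f(\mathbf x)=\int\cos(\mathbf x^T\eta)\,dp(\eta)$ satisfies*
$$\mathbb E\|r_N\|^2\ge\frac1{120\sqrt N}.$$

## 5 Using Variance Minimizing Directions

In Example 2, error is transferred once from a fast mode to slow modes. A nonuniform distribution can repeat the transfer many times.

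**Theorem 2** *Let $L\ge4$ and $d>4L^2$ be integers. There are a frequency $\kappa$ and a distribution $p$ with smooth positive density such that*
$$f(\mathbf x)=\int_{\Omega_d}\cos(\kappa\,\mathbf x^T\eta)\,dp(\eta)\tag{11}$$
*satisfies*
$$\mathbb E\|r_N\|^2>10^{-9L}\qquad\text{for all }N\le\frac14\left(\frac d{2L^2}\right)^{L^2/2}.\tag{12}$$
*No representation (2) of this $f$, with any node functions and any direction distribution, has smaller variance $\sigma^2$ than (11).*

The distribution is concentrated on $L+1$ nested shells around one axis. Shell $i$ mostly excites modes involving about $i^2$ coordinates. Neighboring shells share enough modes that a fixed fraction of the error passes from each shell to the next. After $L$ transfers, a fraction $e^{-O(L)}$ lies in modes whose decay time is roughly $\binom d{L^2}$.

## 6 A Blowing-Up Lemma for Symmetric Tensors

For an upper bound we must show that a ridge polynomial with substantial weight on fast modes can rarely have much weight on far slower ones.

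Let $V_k$ be the complex symmetric tensors of order $k$ over $\mathbb C^d$. All projections are orthogonal, and $\Pi^\perp=I-\Pi$. In both lemmas below, $R\ge4$ is an integer and $\Pi$ is a projection in $V_k$ of rank at most $M$, where $M\ge1$. The first lemma gives up a small fraction of the degree.

**Lemma 2** *Let $k>R$ and $j=\lceil k/R\rceil$. For each integer $s\ge1$ there is a projection $F$ in $V_{k-j}$, of rank at most $M(dR)^{17sR}$, such that for all unit vectors $\eta$,*
$$\|\Pi\eta^{\otimes k}\|\,\|F^\perp\eta^{\otimes(k-j)}\|\le e^{-s}.\tag{13}$$

An entropy inequality recovers the lost degree.

**Lemma 3** *For each $k\ge0$ and each integer $r\ge1$ there is a projection $\Pi'$ in $V_k$ such that for all unit vectors $\eta$,*
$$\|\Pi\eta^{\otimes k}\|\,\|\Pi'^\perp\eta^{\otimes k}\|\le e^{-r},\qquad\operatorname{rank}\Pi'\le M^{1+4/R}(dR)^{112rR}.\tag{14}$$

Thus every tensor power that $\Pi$ captures in part is captured almost entirely by $\Pi'$. The name comes from the blowing-up lemma of Ahlswede, Gács and Körner (1976), which Osborne and Winter (2009) extended to subspaces of tensor products. There the enlargement grows with the number of factors. The bound (14) does not involve $k$.

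The proof borrows three ideas: polynomial approximation of a ground state projection (Arad et al., 2013), domination by an average over tensor powers (Christandl, König and Renner, 2009), and the entropy inequality of Han (1978) in its quantum form.

## 7 The Curse of Dimensionality in Residual Fitting

**Theorem 3** *There is an absolute constant $C$ such that, for every integer $L\ge1$, every distribution $p$ on $\Omega_d$ and every $f\in\mathcal F(p)$,*
$$\mathbb E\|r_N\|^2\le2(3/4)^L\qquad\text{whenever }N\ge(8dL)^{CL^2}.$$

Together with Theorem 2, this gives the main result.

**Theorem 4** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $d\ge\log^3(1/\varepsilon)$,*
$$d^{\,c\log^2(1/\varepsilon)}\le N(d,\varepsilon)\le d^{\,C\log^2(1/\varepsilon)}.$$

At fixed accuracy, the number of units does not grow exponentially with $d$. In that sense the conclusion of Zhao and Atkeson holds for residual fitting under every direction distribution. Their rate does not carry over. At accuracy $\varepsilon=1/d$, the Monte Carlo scheme needs at most $d$ units, while residual fitting needs $\exp(\Theta(\log^3d))$ in the worst case.

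## 8 Conclusion

Each step of (4) uses the best node function for its direction, yet the resulting network can need superpolynomially more units than the Monte Carlo network. Choosing $p$ to minimize the variance does not prevent this.

The loss comes from leaving earlier units unchanged. Joint least squares fitting on the same directions is at least as good as (3), and the shrinkage rule cited in Section 1 also attains the rate $1/N$. Our lower bounds do not apply to those methods or to optimized directions. We have not determined the best constants in Theorem 4, or the order of $\log N(d,\varepsilon)$ throughout the range $d<\log^3(1/\varepsilon)$.

## 9 Appendix

### Proof of Lemma 1

Put
$$\mathcal L(A)=\mathbb E\big[(I-vv^T)A(I-vv^T)\big]=A-TA-AT+\Phi(A).$$
Conditioning on $v_1$ gives $A_{t+1}=\mathcal L(A_t)$, with $A_0=I$. The map $\mathcal L$ preserves order and $\mathcal L(I)\le I$, so $A_t$ decreases. The mean residual starting from $u$ is $(I-T)^Nu$, so Jensen's inequality completes (7).

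The inequalities (8) restate
$$A_N-\mathcal L(A_N)\ge0,\qquad\bar A_N-\mathcal L(\bar A_N)=(I-A_N)/N\le I/N.$$
By the first of them,
$$-\frac d{ds}\,e^{-sT}A_Ne^{-sT}\ge e^{-sT}\Phi(A_N)e^{-sT}.$$
Integrating and using $A_N\ge0$ gives (9). ∎

### Proof of Theorem 1

We first show that $\|T\|^2D_k\le1$ in every degree. By (10),
$$\Lambda_{n+2,m-1}/\Lambda_{n,m}=(n+m+d/2)/m>1,$$
so the largest eigenvalue has $n=0$ or $n=1$. For $k=2m$,
$$\|T\|=\prod_{i=0}^{m-1}\frac{2i+1}{d+2i},\qquad\|T\|^2D_k=\prod_{i=0}^{m-1}\frac{(2i+1)(d+2i+1)}{(2i+2)(d+2i)}\le1.$$
The odd case follows because $\Lambda_{1,m}=\Lambda_{0,m+1}$ and $D_k\le D_{k+1}$.

Let $A=\bar A_N$ and $b=\langle v,Av\rangle=\operatorname{tr}(TA)$. Inequality (8) reads $2TA\le bT+I/N$. Taking traces gives $b\le D_k/N$. Since also $b\le1$, we have $b\le\sqrt{D_k/N}$. Therefore
$$\|TA\|\le\tfrac12\big(N^{-1/2}+N^{-1}\big)\le N^{-1/2}.$$
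By (6) and (7),
$$\langle f_k,A_Nf_k\rangle\le\|A^{1/2}f_kf_k^TA^{1/2}\|\le\gamma_k\|TA\|.$$
Summing over $k$ proves the upper bound.

The Hermite coefficients of $\cos(\kappa t)$ vanish for odd $k$ and satisfy
$$c_k^2=e^{-\kappa^2}\kappa^{2k}/k!\qquad(k\text{ even}).\tag{15}$$
For the stated target, $f_2$ is thus radial with $\|f_2\|^2=1/(2ed)$. Since $3\sqrt N\le d\le4\sqrt N$, inequality (5) gives
$$\mathbb E\|r_N\|^2\ge\frac1{8e\sqrt N}\cdot\frac12\cdot\frac23\cdot\frac59>\frac1{120\sqrt N}.\qquad∎$$

### Proof of Theorem 2

The error decreases with $N$, so we fix the largest $N$ allowed in (12). We first work in a model with a Gaussian kernel.

*Step 1: the model.* Put $d'=d-1$. For real $a$, let
$$w(a)=e^{-a^2/2}\big(a^n/\sqrt{n!}\big)_{n\ge0}\in\ell^2.$$
For $\xi\in R^{d'}$, let $w(\xi)$ be the tensor product of the vectors $w(\xi_1),\dots,w(\xi_{d'})$. Then
$$\langle w(\xi),w(\xi')\rangle=e^{-|\xi-\xi'|^2/2}.$$
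For $0\le i\le L$ define
$$a_i=\alpha(i/\sqrt{d'}),\qquad\alpha(y)=\sqrt{-\tfrac12\log(1-2y^2)}.$$
On $(0,1/2]$ we have $\alpha(y)\ge y$ and $\alpha'(y)=y/(\alpha(y)(1-2y^2))\le2$. Hence
$$0\le\sqrt{d'}\,(a_{i+1}-a_i)\le2.\tag{16}$$

Let $v=w(a_i\tau)$, where $i\in\{0,\dots,L\}$ and $\tau\in\{\pm1\}^{d'}$ are independent and uniform. We apply Lemma 1 in the span of these finitely many vectors.

Splitting each $\ell^2$ factor into even and odd coordinates gives
$$w(a_i\tau)=\sum_{S\subset\{1,\dots,d'\}}\Big(\prod_{h\in S}\tau_h\Big)u_{S,i}.$$
The vectors $u_{S,i}$ have nonnegative entries, and those with different $S$ are orthogonal. The odd part of $w(a_i)$ has squared norm $(1-e^{-2a_i^2})/2=i^2/d'$. So $P_i(S)=\|u_{S,i}\|^2$ is the law of a random set containing each element independently with probability $i^2/d'$.

Under $P_i$, the size $|S|$ has mean $i^2$ and variance at most $i^2$. Consequently
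$$\sum_SP_i(S)\big(\sqrt{|S|}-i\big)^2\le1.\tag{17}$$

Put $W(S)=\sum_{i=0}^LP_i(S)$. Averaging over $\tau$ shows that $T$ is block diagonal, with blocks
$$T_S=\frac1{L+1}\sum_iu_{S,i}u_{S,i}^T,\qquad\|T_S\|\le\frac{W(S)}{L+1}\le\binom{d'}{|S|}^{-1}.\tag{18}$$
The last inequality holds because $W/(L+1)$ is a probability distribution depending only on $|S|$.

Sign changes act orthogonally and preserve the law of $v$. Therefore $b_i=\langle w(a_i\tau),A_Nw(a_i\tau)\rangle$ does not depend on $\tau$.

*Step 2: the outer shell.* By Chebyshev's inequality, $L^2/2\le|S|\le3L^2/2$ with $P_L$-probability at least $3/4$. For these sets,
$$\binom{d'}{|S|}\ge\left(\frac{d'}{|S|}\right)^{|S|}\ge\left(\frac d{2L^2}\right)^{L^2/2}\ge4N.$$
By (7) and (18),
$$b_L\ge\tfrac34\big(1-\tfrac1{4N}\big)^{2N}\ge\tfrac38.$$

*Step 3: neighboring shells.* Fix $i<L$ and put $x_S=\langle u_{S,i},u_{S,i+1}\rangle\ge0$. Keeping only shell $i+1$ in (9) gives
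$$b_i\ge\frac{b_{i+1}}{L+1}\sum_S\int_0^\infty\langle e^{-sT}u_{S,i},u_{S,i+1}\rangle^2ds.$$
By (18), the inner product is at least $x_S-sW(S)^2/(L+1)$. Integrating while this is positive, and then applying Hölder's inequality, gives for any nonempty family $\mathcal S$ of sets
$$b_i\ge\frac{b_{i+1}}3\sum_S\frac{x_S^3}{W(S)^2}\ge\frac{b_{i+1}}3\,\frac{\big(\sum_{S\in\mathcal S}x_S\big)^3}{\big(\sum_{S\in\mathcal S}W(S)\big)^2}.\tag{19}$$

Take $\mathcal S=\{S:|\sqrt{|S|}-i|\le10\}$. By (16), $\sum_Sx_S\ge e^{-2}$. By (17) and Cauchy–Schwarz, the sets outside $\mathcal S$ contribute at most $1/10$. Hence $\sum_{\mathcal S}x_S>1/30$.

If $|i'-i|=10+h$ with $h\ge1$, then (17) gives $P_{i'}(\mathcal S)\le h^{-2}$. Hence
$$\sum_{S\in\mathcal S}W(S)\le21+\pi^2/3<25.$$
Inequality (19) now yields $b_i>10^{-8}b_{i+1}$.

*Step 4: the target.* Let $\bar v=\mathbb Ev$. All kernel values are positive, so $\langle\bar v,w(0)\rangle\ge1/(L+1)$. It follows that $\langle e^{-sT}\bar v,w(0)\rangle\ge1/(L+1)-s$. Keeping only shell $0$ in (9),
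$$\langle\bar v,A_N\bar v\rangle\ge\frac{b_0}{3(L+1)^4}>\frac{10^{-8L}}{8(L+1)^4}\ge2\cdot10^{-9L}.\tag{20}$$

*Step 5: return to ridge functions.* Let $p$ be the law of
$$\eta=\frac{(\kappa,\xi)}{\sqrt{\kappa^2+|\xi|^2}},\qquad\xi=a_i\tau,$$
and define $f$ by (11). Then $f_k=c_k\,\mathbb E\eta^{\otimes k}$, with $c_k$ as in (15). As $\kappa\to\infty$,
$$(\eta^T\eta')^k\longrightarrow e^{-|\xi-\xi'|^2/2}$$
uniformly for $|k-\kappa^2|\le\kappa^{3/2}$. The sum of $c_k^2$ over these degrees tends to $1/2$.

For fixed $N$, the left side of (20) is a polynomial in the finitely many inner products between values of $v$. The same polynomial gives the error in degree $k$, up to the factor $c_k^2$. So (12) holds for large $\kappa$.

Fix such a $\kappa$. For the target (11), $\mathbb E\|r_N\|^2$ is the integral of a continuous function against $p^{\otimes(N+2)}$, because its series over $k$ is dominated by $\sum c_k^2$. It is therefore weakly continuous in $p$. The strict inequality (12) survives when $p$ is replaced by a weakly close distribution with smooth positive density.

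*Step 6: minimal variance.* Let another representation of $f$ have distribution $p'$ and coefficients $c_k'(\eta)$. Then
$$c_k\int\eta^{\otimes k}dp=\int c_k'(\eta)\,\eta^{\otimes k}dp'.$$
For even $k$, contracting the indices in pairs gives $c_k=\int c_k'\,dp'$. Hence $\sum_kc_k^2\le\sum_k\int(c_k')^2dp'$, which is the assertion about $\sigma^2$. ∎

### Proof of Lemma 2

*Step 1: a polynomial.* Put $\rho=\sqrt{1-1/R}$ and $\nu=4sR$, so that $\rho^{\nu+1}\le e^{-s}/2$. The rational function
$$1-\rho^{\nu+1}\left(\frac{\rho-z}{1-\rho z}\right)^{\nu+1}$$
vanishes at infinity and has a single pole, of order $\nu+1$, at $1/\rho$. Its Taylor coefficients are therefore $q(n)\rho^n$, for a real polynomial $q$ of degree at most $\nu$. The fraction has modulus one on the unit circle, and $q(0)=1-\rho^{2\nu+2}$. Hence for integers $n\ge0$,
$$|q(n)\rho^n-\delta_{n0}|\le e^{-s}/2,\qquad q(n)^2\le2^n.\tag{21}$$
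By the second inequality, Newton's forward difference formula gives
$$q(n)^2\le\sum_{i=0}^{2\nu}3^i\binom ni.\tag{22}$$

*Step 2: an almost rank one operator.* For a unit vector $\zeta\in\mathbb C^d$, let $C_\zeta:V_k\to V_{k-j}$ apply $\zeta^*$ to each of the last $j$ factors. Let $\mathcal N_\zeta$ be the sum, over the $k$ factors, of $I-\zeta\zeta^*$ acting on that factor. Define
$$U_\zeta=C_\zeta\,q(\mathcal N_\zeta).$$

Complete $\zeta$ to an orthonormal basis of $\mathbb C^d$, and use the normalized symmetrized products as bases of $V_k$ and $V_{k-j}$. In $V_k$ there are $\binom{n+d-2}{d-2}$ basis vectors with exactly $n$ factors different from $\zeta$. On them $\mathcal N_\zeta=n$. The operator $C_\zeta$ sends the basis vectors to mutually orthogonal vectors, of squared lengths
$$\binom{k-n}j\Big/\binom kj\le(1-j/k)^n\le\rho^{2n}.$$
By (21),
$$\big\|U_\zeta-\zeta^{\otimes(k-j)}(\zeta^{\otimes k})^*\big\|\le e^{-s}/2.\tag{23}$$

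To bound the Hilbert–Schmidt norm, put
$$Z_i=\sum_{n=0}^k\binom ni\binom{n+d-2}{d-2}\frac{\binom{k-n}j}{\binom kj}=\binom{i+d-2}i\frac{\binom{k+d-1}{i+j+d-1}}{\binom kj},$$
where the equality follows from Vandermonde's identity. Thus $Z_0=D_k/D_j$ and $Z_i/Z_0\le(dk/j)^i\le(dR)^i$. By (22),
$$\operatorname{tr}(U_\zeta^*U_\zeta)\le\sum_{i=0}^{2\nu}3^iZ_i\le\frac{D_k}{D_j}(4dR)^{2\nu}.$$
The unitary group acts irreducibly on $V_k$. With $d\zeta$ the uniform probability measure on the complex unit sphere, Schur's lemma gives
$$\int U_\zeta^*U_\zeta\,d\zeta\le\frac{(4dR)^{2\nu}}{D_j}\,I.\tag{24}$$

*Step 3: one subspace for all directions.* On the sphere, each matrix entry of $U_\zeta$ is a polynomial homogeneous of degree $\nu$ in $\zeta$ and $j+\nu$ in $\bar\zeta$; terms of lower degree are padded with powers of $|\zeta|^2$. Such polynomials form a unitarily invariant space of dimension at most $D_\nu D_{j+\nu}\le d^{2\nu}D_j$.

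The reproducing kernel of this space is constant on the diagonal, where it equals the dimension. So each member $\psi$ satisfies
$$|\psi(\eta)|^2\le d^{2\nu}D_j\int|\psi|^2d\zeta.$$
Apply this to $\psi(\zeta)=y^*U_\zeta u$ for arbitrary $y$, and sum over an orthonormal basis of vectors $u$ in the range of $\Pi$. We obtain, for every $\eta$,
$$U_\eta\Pi U_\eta^*\le G:=d^{2\nu}D_j\int U_\zeta\Pi U_\zeta^*\,d\zeta.$$
By (24),
$$\operatorname{tr}G\le M(4d^2R)^{2\nu}\le M(dR)^{16sR}.$$

Let $F$ be the spectral projection of $G$ for eigenvalues above $e^{-2s}/4$. Its rank is at most $4e^{2s}\operatorname{tr}G\le M(dR)^{17sR}$. Also $\|F^\perp U_\eta\Pi\|\le e^{-s}/2$. Together with (23), this proves (13). ∎

### Proof of Lemma 3

If $k\le R$, take $\Pi'=I$, whose rank is at most $d^R$. Otherwise put
$$k'=k-\lceil k/R\rceil,\qquad\beta=R\log(dR).$$
Then $k/k'\le1+4/R\le2$.

Taking sums of the subspaces in Lemma 2 gives increasing projections $F_1\le F_2\le\cdots$ in $V_{k'}$. Each $F_s$ satisfies (13) and has rank at most $Me^{18s\beta}$. Once this bound reaches $D_{k'}$, we take $F_s=I$. Put
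$$Y=\sum_{s>r}F_s^\perp.$$
Let $\tilde Y$ be the compression of $Y\otimes I$ to $V_k\subset V_{k'}\otimes V_{k-k'}$. Let $\Pi'$ be the spectral projection of $\tilde Y$ for the interval $[0,1]$. Since $\Pi'^\perp\le\tilde Y$,
$$\|\Pi\eta^{\otimes k}\|^2\|\Pi'^\perp\eta^{\otimes k}\|^2\le\|\Pi\eta^{\otimes k}\|^2\sum_{s>r}\|F_s^\perp\eta^{\otimes k'}\|^2\le\sum_{s>r}e^{-2s}\le e^{-2r}.$$

It remains to bound the rank, and we may assume $\Pi'\ne0$. Let $\varrho=\Pi'/\operatorname{rank}\Pi'$. Let $\varrho_i$ be its partial trace onto $i$ factors, which by symmetry does not depend on the factors chosen. Write $H_i=-\operatorname{tr}(\varrho_i\log\varrho_i)$.

Strong subadditivity (Lieb and Ruskai, 1973) states that the entropies of the marginals of a tripartite state satisfy $H(ABC)+H(B)\le H(AB)+H(BC)$. Here it gives $H_{i+1}+H_{i-1}\le2H_i$. Since $H_0=0$,
$$\log\operatorname{rank}\Pi'=H_k\le\frac k{k'}H_{k'}.\tag{25}$$

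By construction, $\operatorname{tr}(\varrho_{k'}Y)\le1$. The eigenvalues of $Y$ are integers $h\ge0$, and the eigenspace for $h$ lies in the range of $F_{r+1+h}$. Therefore
$$\operatorname{tr}e^{-19\beta Y}\le2Me^{18(r+1)\beta}.$$
The Gibbs variational inequality gives
$$H_{k'}\le19\beta\operatorname{tr}(\varrho_{k'}Y)+\log\operatorname{tr}e^{-19\beta Y}\le\log M+56r\beta.$$
Substituting in (25) proves (14). ∎

### Proof of Theorem 3

Put
$$R=8L,\qquad\beta=R\log(dR)\ge22L,\qquad t_a=e^{1000(a+1)\beta}\quad(0\le a\le L).$$
For a suitable absolute $C$, the hypothesis implies $N\ge t_Le^{2\beta}$.

Fix a degree $k$. Let $\Pi_a$ be the spectral projection of $T$ for eigenvalues at least $1/t_a$. Its rank is at most $t_a$, because $\operatorname{tr}T=1$. Put $\Pi_{L+1}=I$.

*Step 1: most directions do not connect distant parts of the spectrum.* We claim that, outside a set of directions of probability at most $e^{-2\beta}$,
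$$\|\Pi_av\|\,\|\Pi_b^\perp v\|\le16^{-(b-a)}\qquad(0\le a<b\le L).\tag{26}$$

Fix $a<b$. Apply Lemma 3 to the complexification of $\Pi_a$, with $M=t_a$ and $r=4(b-a)$. Since $(4/R)\log t_a\le500\beta$, the resulting projection satisfies
$$\operatorname{rank}\Pi'\le t_ae^{500\beta+448(b-a)\beta}\le t_be^{-52\beta}.$$
Hence $z=\Pi_b^\perp v$ satisfies
$$\mathbb E\|\Pi'z\|^2=\operatorname{tr}(\Pi'\Pi_b^\perp T)\le e^{-52\beta}.$$

If (26) fails for this pair, then $\|\Pi_av\|\|z\|>2e^{-r}$. By (14), $\|\Pi'^\perp v\|\le\|z\|/2$, and so
$$\|z\|^2=\langle v,z\rangle\le\|\Pi'z\|+\|z\|^2/2.$$
This forces $\|\Pi'z\|\ge2e^{-2r}\ge e^{-8L}$. By Markov's inequality and a union bound, (26) fails with probability at most $L^2e^{16L-52\beta}\le e^{-2\beta}$.

*Step 2: a recursion across the spectrum.* Let $A=\bar A_N$, and for $0\le a\le L+1$ put
$$B_a=\Pi_aA\Pi_a,\qquad y_a^2=\operatorname{tr}(TB_a^2)=\mathbb E\|B_av\|^2\le1.$$
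For $a\le L$, take the trace of the second inequality in (8) against $B_a\ge0$. Since $\Pi_a$ commutes with $T$ and $\operatorname{tr}B_a\le t_a$,
$$2y_a^2\le\mathbb E\big[\langle v,Av\rangle\langle v,B_av\rangle\big]+e^{-2\beta}.$$
Now $\langle v,B_av\rangle\le\|\Pi_av\|\|B_av\|$. By Cauchy–Schwarz,
$$2y_a^2\le y_aX_a+e^{-2\beta},\qquad X_a^2=\mathbb E\big[\|\Pi_av\|^2\langle v,Av\rangle^2\big].$$
Treating the cases $y_a\le e^{-\beta}$ and $y_a>e^{-\beta}$ separately gives
$$2y_a\le X_a+2e^{-\beta}.\tag{27}$$

To estimate $X_a$, use $B_b=\Pi_bB_{b+1}\Pi_b$ to write
$$\langle v,Av\rangle=\langle v,B_{a+1}v\rangle+\sum_{b=a+1}^L\big\langle\Pi_b^\perp v,\,B_{b+1}(v+\Pi_bv)\big\rangle.\tag{28}$$
Again because $\Pi_b$ commutes with $T$,
$$\mathbb E\|B_{b+1}(v+\Pi_bv)\|^2\le4y_{b+1}^2.$$
Multiply (28) by $\|\Pi_av\|$ and take norms in $L^2(p)$. Use (26) off the exceptional set, and the bound $\|\Pi_av\|\langle v,Av\rangle\le1$ on it. With (27), this gives
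$$2y_a\le y_{a+1}+2\sum_{b=a+1}^L16^{-(b-a)}y_{b+1}+3e^{-\beta}.\tag{29}$$

We deduce $y_a\le(3/4)^{L+1-a}$ by downward induction. This holds for $a=L+1$. If it holds for all indices above $a$, the right side of (29) is at most
$$\big(1+\tfrac2{11}\big)(3/4)^{L-a}+3e^{-22L}\le\tfrac32(3/4)^{L-a},$$
which completes the induction.

*Step 3: the target.* By (6),
$$\langle f_k,B_0f_k\rangle\le\gamma_k\operatorname{tr}(TB_0)\le\gamma_ky_0,\qquad\|\Pi_0^\perp f_k\|^2\le\gamma_k\|\Pi_0^\perp T\|\le\gamma_k/t_0.$$
Since $0\le A_N\le A\le I$,
$$\langle f_k,A_Nf_k\rangle\le2\langle f_k,B_0f_k\rangle+2\|\Pi_0^\perp f_k\|^2\le2(3/4)^L\gamma_k.$$
The condition on $N$ does not depend on $k$, so we may sum over all degrees. ∎

### Proof of Theorem 4

For the lower bound, take $L=\lfloor\frac19\log_{10}(1/\varepsilon)\rfloor$. For small $\varepsilon$ and $d\ge\log^3(1/\varepsilon)$, we have $L\ge4$, $d>4L^2$ and $2L^2\le d^{2/3}$. Theorem 2 gives $N(d,\varepsilon)>\frac14d^{L^2/6}$.

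For the upper bound, take $L=\lceil\log(2/\varepsilon)/\log(4/3)\rceil$ in Theorem 3. In the stated range $8L\le d$, so $N(d,\varepsilon)\le\lceil d^{2CL^2}\rceil$. ∎

## 10 References

Agaskar, A., Wang, C. and Lu, Y. M. (2014) "Randomized Kaczmarz Algorithms: Exact MSE Analysis and Optimal Sampling Probabilities". *Proc. IEEE GlobalSIP*.

Ahlswede, R., Gács, P. and Körner, J. (1976) "Bounds on Conditional Probabilities with Applications in Multi-User Communication". *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 34, 157–177.

Arad, I., Kitaev, A., Landau, Z. and Vazirani, U. (2013) "An Area Law and Sub-exponential Algorithm for 1D Systems". arXiv:1301.1162.

Attia, A., Schliserman, M., Sherman, U. and Koren, T. (2025) "Fast Last-Iterate Convergence of SGD in the Smooth Interpolation Regime". arXiv preprint.

Barron, A. R. (1993) "Universal Approximation Bounds for Superpositions of a Sigmoidal Function". *IEEE Transactions on Information Theory*, 39, 930–945.

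Berthier, R., Bach, F. and Gaillard, P. (2020) "Tight Nonparametric Convergence Rates for Stochastic Gradient Descent under the Noiseless Linear Model". *Advances in Neural Information Processing Systems*, 33.

Christandl, M., König, R. and Renner, R. (2009) "Postselection Technique for Quantum Channels with Applications to Quantum Cryptography". *Physical Review Letters*, 102, 020504.

DeVore, R. A. and Temlyakov, V. N. (1996) "Some Remarks on Greedy Algorithms". *Advances in Computational Mathematics*, 5, 173–187.

Donoho, D. L. and Johnstone, I. M. (1989) "Projection-Based Approximation and a Duality with Kernel Methods". *The Annals of Statistics*, 17, 58–106.

Friedman, J. H. and Stuetzle, W. (1981) "Projection Pursuit Regression". *Journal of the American Statistical Association*, 76, 817–823.

Griebel, M. and Oswald, P. (2018) "Stochastic Subspace Correction in Hilbert Space". *Constructive Approximation*, 48, 501–521.

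Guo, X., Lin, J. and Zhou, D.-X. (2022) "Rates of Convergence of Randomized Kaczmarz Algorithms in Hilbert Spaces". *Applied and Computational Harmonic Analysis*, 61, 288–318.

Han, T. S. (1978) "Nonnegative Entropy Measures of Multivariate Symmetric Correlations". *Information and Control*, 36, 133–156.

Huber, P. J. (1985) "Projection Pursuit". *The Annals of Statistics*, 13, 435–475.

Jones, L. K. (1987) "On a Conjecture of Huber Concerning the Convergence of Projection Pursuit Regression". *The Annals of Statistics*, 15, 880–882.

Jones, L. K. (1992) "A Simple Lemma on Greedy Approximation in Hilbert Space and Convergence Rates for Projection Pursuit Regression and Neural Network Training". *The Annals of Statistics*, 20, 608–613.

Klusowski, J. M. and Siegel, J. W. (2023) "Sharp Convergence Rates for Matching Pursuit". arXiv:2307.07679.

Lieb, E. H. and Ruskai, M. B. (1973) "Proof of the Strong Subadditivity of Quantum-Mechanical Entropy". *Journal of Mathematical Physics*, 14, 1938–1941.

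Osborne, T. J. and Winter, A. (2009) "A Quantum Generalisation of Talagrand's Inequality". Online research note.

Strohmer, T. and Vershynin, R. (2009) "A Randomized Kaczmarz Algorithm with Exponential Convergence". *Journal of Fourier Analysis and Applications*, 15, 262–278.

Zhao, Y. and Atkeson, C. G. "Projection Pursuit Learning: Approximation Properties". Manuscript, MIT Artificial Intelligence Laboratory.
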